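# Why Does Learning Rate Decay Trigger Robust Overfitting?

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial training, the robust test error stays on a plateau while the learning rate is large, falls as soon as the learning rate is decayed, and then climbs. We prove this behavior for multi-pass momentum SGD in a high-dimensional classification model and identify its cause: a finite learning rate acts as adversarial weight perturbation (AWP). SGD leaves small fluctuations in the input weights that barely affect clean predictions but that an $\ell_\infty$ attack can add up. We compute the strength of this implicit perturbation for smooth networks of any depth. For linear classifiers with hinge loss, we obtain the exact limiting robust training and test curves, provided the limiting training loss stays positive. There is an explicit critical learning rate. Above it, the robust generalization gap vanishes over superpolynomially many epochs. A decay that crosses it lowers the robust test error within a vanishing fraction of an epoch, and memorization then raises it again. The rise can go from nearly 0 to nearly 1 while the clean test error does not change. Explicit AWP prevents it.

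## 1 Introduction

Adversarial training (Madry et al., 2018) is the standard way to learn robust classifiers, and its learning curves have a characteristic shape (Rice et al., 2020). With a large learning rate, the robust training and test errors remain close. Both drop abruptly when the learning rate is decayed. The robust test error then rises while training continues to make progress. This is known as robust overfitting, and it raises a basic question: *why does the same decay first improve robustness and then destroy it?*

Xu & Zhang (2026) pose this question and study it through the fluctuations of momentum SGD. They compute the covariance of the iterates in a quadratic basin, insert it into a PAC-Bayesian bound, and compare the terms of the bound with experiments, with and without AWP (Wu et al., 2020). Their work points to SGD noise as the link between the schedule and robust generalization. However, a growing upper bound does not imply a growing error, and the changes in curvature on which their explanation relies are measured rather than derived.

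We analyze the errors themselves, starting from a feature of the loss that quadratic approximations discard. An $\ell_\infty$ attack of radius $\epsilon$ lowers the margin of a linear classifier by $\epsilon\|\boldsymbol w\|_1$, so the loss has a kink in every useless coordinate. SGD fluctuates around these kinks, and together the fluctuations cost every example the same amount of robust margin. This cost keeps many examples active in the loss, and the attacks on those examples erase whatever the model starts to memorize. A decay reduces the cost almost at once, which produces the drop. It also leaves too few active examples to prevent memorization, which produces the rise.

**Contributions.** Let $h=\eta d/(B(1-\mu))$, where $\eta$ is the learning rate, $d$ the dimension, $B$ the batch size and $\mu$ the momentum. For smooth networks, we show that SGD noise amounts to an adversarial perturbation of the first-layer bias, with strength proportional to $h/2$ (Section 3). For linear classifiers, we derive the exact learning curve under step-decay schedules (Section 4). The learning rate and the AWP radius $\rho$ affect what is learned only through $\rho+h/2$. This yields a sharp critical learning rate and, to our knowledge, the first proof that decaying the learning rate of SGD causes the drop and the subsequent rise. Finally, we show that the loss of robustness can be almost total and that AWP eliminates it (Section 5).

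## 2 Related Work

**Adversarial Training.** AWP and sharpness-aware minimization (Wu et al., 2020; Foret et al., 2021) train against perturbations of the weights. Yu et al. (2022) give empirical evidence that robust overfitting is associated with examples whose loss has become small, which agrees with the threshold in Remark 4.7. Wang et al. (2023) interpret the decay as upsetting a balance between attacker and trainer. That an $\ell_\infty$ attack accumulates many small weights is the observation of Goodfellow et al. (2015). Our data model is a variant of that of Tsipras et al. (2019).

**Robust Generalization.** Stability and PAC-Bayesian analyses bound the robust generalization gap from above (Xiao et al., 2022; Xu & Zhang, 2026). Overfitting itself has been established along the ridge regularization path of linear models (Donhauser et al., 2021), for long training of wide networks (Fu & Wang, 2024), and through noise memorization by gradient descent on two-layer networks (Lee & Chung, 2026). In these results, a change of learning rate is not what starts the overfitting.

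**SGD Dynamics.** The closest precedent for our mechanism is Feng & Paudice (2026). On a constructed one-example dataset, they show that oscillations of many small coordinates can keep the adversarial loss of full-batch gradient descent large. They do not study test error. Sabelli (2026) derives exact high-dimensional dynamics for $\ell_2$ adversarial training with streaming SGD, where no training set can be memorized. Li et al. (2019) prove a regularization effect of large learning rates in standard training, using injected noise. Our Theorem 3.3 is a truncated version of the fluctuation-dissipation argument of Yaida (2019). The connection between sharp minima, reflected Brownian motion and exponential laws appears in Law et al. (2022).

## 3 SGD Noise as Adversarial Weight Perturbation

### 3.1 Preliminaries

**Notation.** We write $\hat{\mathbb E}$ for the average over the $n$ training examples, and $\|a\|_n^2=\hat{\mathbb E}a_i^2$. For a function of a random variable $z$, we write $\|a\|^2=\mathbb Ea(z)^2$. Positive constants $c,C$ may depend on the fixed parameters, but not on $n$, $d$ or time.

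**Definition 3.1** (Robust errors). *The robust test error $\mathcal R_{\rm adv}$ is the probability that a fresh example can be misclassified by a perturbation with $\|\boldsymbol\delta\|_\infty\le\epsilon$. The robust training error $\hat{\mathcal R}_{\rm adv}$ is the corresponding fraction of training examples.*

Fix a batch size $B$, a momentum $\mu\in[0,1)$ and a weight decay $\lambda>0$. Each step samples $B$ training examples independently and uniformly. Let $\boldsymbol g_t$ be their average adversarial gradient plus $\lambda\boldsymbol\theta_t$. The update is

$$\boldsymbol b_{t+1}=\mu\boldsymbol b_t+\boldsymbol g_t,\qquad \boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta\boldsymbol b_{t+1},\qquad \boldsymbol b_0=\mathbf 0. \tag{1}$$

We set $\gamma=\eta/(1-\mu)$ and keep the *normalized learning rate* $h=\gamma d/B$ fixed as $d\to\infty$.

### 3.2 Relating the Learning Rate to a Perturbation Strength

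Consider a network whose first layer is a matrix $\mathbf W$ with columns $\mathbf W_j$. At step $t$, the loss of example $i$ is $\ell_{t,i}(\mathbf W(\boldsymbol x_i+\boldsymbol\delta))$. The function $\ell_{t,i}$ contains the label and all later layers, and may depend on the past in any way. The matrix $\mathbf W$ follows (1) with exact inner maximization.

**Assumption 3.2** (Smooth network & spread inputs). *The functions $\ell_{t,i}$ are continuously differentiable with gradient norm at most $C$. The columns of $\mathbf W_0$ have norm at most $C$, and $\epsilon\,\mathbb E\sum_j\|\mathbf W_{t,j}\|_2\le C$ for all $t$. The inputs lie in $[-1,1]^d$, $\epsilon\to0$, and*

$$\omega^2:=\frac{1+\|\hat{\mathbb E}\,\boldsymbol x_i\boldsymbol x_i^\top\|_{\rm op}}{\epsilon^2d}\to0 .$$

Let $K\to\infty$ with $K\omega\to0$, and put $\tau=Kh/(\epsilon d)$. Let $\mathbf R_t$ be $\mathbf W_t$ with each column clipped to norm $\tau$. Define $\mathbf U_t=\mathbf W_t-\mathbf R_t$ and $\mathcal Z_t=\{\mathbf R_t\boldsymbol\delta:\|\boldsymbol\delta\|_\infty\le\epsilon\}$. The next theorem, proven in Appendix A, describes the effect of the small part $\mathbf R_t$.

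**Theorem 3.3** (Implicit weight perturbation). *Under Assumption 3.2, $\hat{\mathbb E}\|\mathbf R_t\boldsymbol x_i\|_2^2\le(Kh\omega)^2\to0$, and*

$$\max_{\boldsymbol\delta}\ell_{t,i}\big(\mathbf W_t(\boldsymbol x_i+\boldsymbol\delta)\big)=\max_{\boldsymbol c\in\mathcal Z_t}\max_{\boldsymbol\delta}\ell_{t,i}\big(\mathbf U_t(\boldsymbol x_i+\boldsymbol\delta)+\mathbf R_t\boldsymbol x_i+\boldsymbol c\big). \tag{2}$$

*Let $\boldsymbol f_{t,i}$ be the gradient of $\ell_{t,i}$ at the attacked point. For every interval $I$ of steps with $\epsilon^2|I|/K\to\infty$,*

$$\frac1{|I|}\sum_{t\in I}\mathbb E\,\hat{\mathbb E}\Big[\max_{\boldsymbol c\in\mathcal Z_t}\langle\boldsymbol f_{t,i},\boldsymbol c\rangle-\frac h2\,\frac{\|\boldsymbol x_i\|_2^2}{d}\,\|\boldsymbol f_{t,i}\|_2^2\Big]\to0. \tag{3}$$

Thus $\mathbf R_t$ is invisible on clean inputs, but it lets the attacker choose a first-layer bias from $\mathcal Z_t$. By (3), the average first-order effect of this choice equals that of a per-example gradient ascent step of size $\gamma/(2B)$ on $\mathbf W$.

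## 4 How Does the Learning Rate Shape the Robust Learning Curve?

We now turn to a model in which the consequences of this perturbation can be computed exactly.

**Assumption 4.1** (One robust feature & many noise features). *The examples are i.i.d. with $y\in\{\pm1\}$ and $y\boldsymbol x=(z,\boldsymbol\xi)$, where $\boldsymbol\xi$ is uniform on $\{\pm1\}^d$ and independent of $z$. The law of $z$ is fixed, has a density and a positive mean, and its support is a compact interval with $0$ in its interior. For fixed $\alpha,\kappa>1$,*

$$d=\lceil n^\alpha\rceil,\qquad \epsilon=\kappa\sqrt{2\ln(d/n)/n}.$$

We train a linear classifier $\boldsymbol\theta=(v,\boldsymbol w)\in\mathbb R\times\mathbb R^d$ from zero, using the hinge loss and (1). We also allow per-example AWP. For each sampled example, the margin $y\langle\boldsymbol\theta+\boldsymbol\zeta,\boldsymbol x+\boldsymbol\delta\rangle$ is minimized over $\|\boldsymbol\delta\|_\infty\le\epsilon$ and $\|\boldsymbol\zeta\|_2\le\rho/\sqrt d$. The gradient is taken at the minimizer, with ties broken by any fixed rule. Standard adversarial training is the case $\rho=0$.

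A schedule has a fixed number of phases with constants $(h_1,\rho_1),(h_2,\rho_2),\dots$, where $h_1\ge h_2\ge\dots>0$. Each phase has at least $1/\gamma$ steps, and there are at most $\exp(n^{1/5})$ steps in total. Let $s_t$ be the sum of the values of $\gamma$ before step $t$. In each phase, put

$$m=1+\rho+h/2 .$$

The limit is described by a convex problem. Spending $A=\epsilon\|\boldsymbol w\|_1$ of robust margin on noise features allows the model to add a profile $a(z)$ with $\|a\|\le A/\kappa$ to the training margins. Accordingly, with $D=m+A-vz$, define

$$\mathcal L_m(v,A)=\min_{\|a\|\le A/\kappa}\mathbb E(D-a)_+,\qquad L_m(v)=\min_{A\ge0}\mathcal L_m(v,A),\qquad G_m(v)=L_m(v)+\frac\lambda2v^2. \tag{4}$$

Let $F$ be the distribution function of $z$, and define $z_\kappa$ by $F(z_\kappa)=\kappa^{-2}$. Appendix B.1 establishes the following properties.

**Lemma 4.2** (Limit problem). *The function $L_m$ is convex and Lipschitz, and $G_m$ has a unique minimizer $v_m^*>0$. If $v\ge0$ and $L_m(v)>0$, then the minimizing $A=A_m(v)$ is unique, as is the number $\beta=\beta_m(v)\ge0$ with $\|\min(\beta,D_+)\|=A/\kappa$. Both are continuous in $v$, and they vanish if and only if $z_\kappa v\le m$.*

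Let $v(s)$ solve $\dot v\in-\partial G_m(v)$ with $v(0)=0$, where $m$ follows the schedule. Within each phase, $v(s)$ moves monotonically toward $v_m^*$.

**Assumption 4.3** (No interpolation). *There is $c>0$ such that $L_m(v(s))\ge c$ throughout the schedule.*

This is a condition on the deterministic limit only. Section 5.3 gives cases in which it holds automatically.

A *window* is an interval of at most $\lceil1/\gamma\rceil$ steps within one phase. We say that an estimate with error $o(1)$ holds *at typical times* if, with probability tending to one, it fails for at most $o(d)$ steps of every window. Our main theorem is proven in Appendices B.2–B.5.

**Theorem 4.4** (Exact robust learning curve). *Under Assumptions 4.1 and 4.3,*

$$\max_t\big(|v_t-v(s_t)|+\|\boldsymbol w_t\|_2\big)\to0\quad\text{in probability.}$$

*Write $v=v(s_t)$, $A=A_m(v)$ and $\beta=\beta_m(v)$. At typical times, $\epsilon\|\boldsymbol w_t\|_1=h/2+A+o(1)$, the clean test error is $F(0)+o(1)$, and*

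$$\mathcal R_{\rm adv}=F\Big(\frac{h/2+A}{v}\Big)+o(1),\qquad \hat{\mathcal R}_{\rm adv}=F\Big(\frac{h/2+A-\beta}{v}\Big)+o(1). \tag{5}$$

*At typical times, the empirical law of the numbers $\epsilon d|w_{t,j}|/h$ also converges weakly to the exponential law with mean $1/2$.*

**Remark 4.5.** The attacker gains $h/2$ from SGD noise and $A$ from memorization. Training examples receive up to $\beta$ in return, and test examples receive nothing. As functions of $s$, the quantities $v,A,\beta$ depend on $(h,\rho)$ only through $\rho+h/2$. In this sense the learning rate is exactly an AWP radius. The weight fluctuations have size proportional to $\eta$, whereas a quadratic approximation predicts $\sqrt\eta$.

### 4.1 Stationary Regime

Define

$$\Psi(x)=\mathbb E[z\mathbf 1\{z<x\}],\qquad \Lambda=z_\kappa\max\{\Psi(z_\kappa),0\},\qquad h_c=2\Big(\frac\Lambda\lambda-1-\rho\Big). \tag{6}$$

The next result, proven in Appendix B.6, shows that $h_c$ is a sharp threshold.

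**Theorem 4.6** (Critical learning rate). *Suppose that Assumption 4.1 holds and that $(h,\rho)$ is constant.*

1. *If $h\ge h_c$, then Assumption 4.3 holds and $\mathcal R_{\rm adv}-\hat{\mathcal R}_{\rm adv}=o(1)$ at typical times throughout training. Moreover, $v_m^*=m/x$, where $x>0$ solves $x\Psi(x)=\lambda m$.*
2. *If $h<h_c$ and Assumption 4.3 holds, then at typical times with $s_t\to\infty$ the gap $\mathcal R_{\rm adv}-\hat{\mathcal R}_{\rm adv}$ converges to a positive constant.*

**Remark 4.7.** Without memorization, about $nF(x)$ examples have nonzero loss. The condition $h\ge h_c$ is equivalent to $nF(x)\ge2\ln(d/n)/\epsilon^2$. Memorization therefore begins when the number of active examples falls below this level.

### 4.2 Transition after Learning Rate Decay

Now let $\rho=0$ and $h_1\ge h_c>h_2$. Write $m_k=1+h_k/2$ and $v^{(k)}=v^*_{m_k}$. To ensure that the decay occurs at a typical time, we draw the decay time $t_1$ uniformly from $\{T,\dots,2T\}$, independently of everything else, where $T/d\to\infty$. Appendix B.7 proves the following theorem.

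**Theorem 4.8** (Plateau, drop and rise). *Under Assumptions 4.1 and 4.3, there are $c>0$ and a deterministic sequence $k_n=o(n)$ such that the following hold with probability tending to one.*

1. *At step $t_1$, both robust errors equal $F(h_1/(2v^{(1)}))+o(1)$.*
2. *At step $t_1+k_n$, both equal $F(h_2/(2v^{(1)}))+o(1)$, and this limit is strictly smaller.*
3. *At typical times of the second phase, the robust test error exceeds its value at step $t_1+k_n$ by at least $c$, while the regularized training loss is lower by at least $c$. The robust generalization gap is at least $c$.*

*In all three cases, the clean test error is $F(0)+o(1)$.*

## 5 Consequences

### 5.1 Standard Adversarial Training

The rise in Theorem 4.8 can be almost as large as possible. The proofs for this section are in Appendix C.

**Corollary 5.1** (Almost total loss of robustness). *For every $\delta>0$, there are a law of $z$ and constants $\kappa,\lambda,h_1,h_2,s_0$ satisfying the hypotheses of Theorem 4.8 with the following properties. The limiting errors in parts 1 and 2, and the clean test error, are below $\delta$. At typical times with $s_t\ge s_{t_1}+s_0$, we have $\hat{\mathcal R}_{\rm adv}<\delta$ and $\mathcal R_{\rm adv}>1-\delta$.*

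### 5.2 Adversarial Weight Perturbation

By (5), explicit AWP gives the same protection as SGD noise without its cost in test margin.

**Corollary 5.2** (AWP prevents robust overfitting). *Suppose that Assumption 4.1 holds.*

1. *Take the schedule of Section 4.2, but set $\rho_2=(h_1-h_2)/2$. Then both robust errors remain at $F(h_2/(2v^{(1)}))+o(1)$ at typical times of the second phase.*
2. *If $\rho$ is constant and $\lambda(1+\rho)\ge z_\kappa\mathbb Ez$, then under every learning rate schedule the robust generalization gap is $o(1)$ at typical times.*

In part 1, the weight fluctuations contract by the arbitrarily large factor $h_1/h_2$, yet no gap appears. In this model, contraction causes overfitting by removing the implicit perturbation.

### 5.3 Scope of the Assumptions

By the dual formula (8), Assumption 4.3 holds for every schedule if some nonzero $q(z)\in[0,1]$ satisfies $\mathbb E[qz]=0$ and $\|q\|\le\kappa\mathbb Eq$. This is the situation in Corollary 5.1. By continuity and Theorem 4.6, the assumption also holds in Theorem 4.8 whenever $h_1$ and $h_2$ are close enough to $h_c$. Hence the drop and rise occur in every instance of Assumption 4.1 with $\Lambda>\lambda$.

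We do not determine the curve when the limiting training loss reaches zero. The exact results concern linear classifiers with hinge loss. Theorem 3.3 covers deep networks and cross-entropy, but makes no claim about their test error.

## 6 Conclusion

In $\ell_\infty$ adversarial training, SGD noise supplies a weight perturbation whose strength is proportional to the learning rate. In the model solved here, this perturbation accounts for the plateau, the drop at the decay, the subsequent rise, and the benefit of AWP. Exact learning curves for nonlinear networks and for the interpolating regime remain open.

## A Proofs of the Results in Section 3

### A.1 Removing Momentum

We use the standard look-ahead variable $\tilde{\boldsymbol\theta}_t=\boldsymbol\theta_t-\gamma\mu\boldsymbol b_t$. Within a phase, (1) gives

$$\tilde{\boldsymbol\theta}_{t+1}=\tilde{\boldsymbol\theta}_t-\gamma\boldsymbol g_t. \tag{7}$$

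A tilde on any other quantity means that it is evaluated at $\tilde{\boldsymbol\theta}_t$.

Call a column of $\mathbf W$, or a coordinate of the linear model, a *block*. Each block of the loss gradient has norm at most some constant $C_1$. Choose $C_2\ge(C_1+1)/\lambda$ large enough to bound the initial blocks, and put $C_3=(C_1+\lambda C_2+1)/(1-\mu)$. Once $\gamma\lambda\max(1,C_3)\le1$, induction using (1) and (7) bounds the blocks of $\tilde{\boldsymbol\theta}_t$ by $C_2$ and those of $\boldsymbol b_t$ by $C_3$. At a change of phase we enlarge the constants.

Thus the blocks of $\boldsymbol\theta_t$ and $\boldsymbol g_t$ are bounded by $C$, and those of $\boldsymbol\theta_t-\tilde{\boldsymbol\theta}_t$ by $C/d$.

### A.2 Proof of Theorem 3.3

The first claim follows from $\|\mathbf R_t\|_F^2\le d\tau^2$. Corresponding columns of $\mathbf U_t$ and $\mathbf R_t$ are nonnegative multiples of the same vector. The image of the cube under $\mathbf W_t$ is therefore the Minkowski sum of its images under $\mathbf U_t$ and $\mathbf R_t$, which proves (2).

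Let $\psi$ be the Huber function with $\psi(\mathbf 0)=0$ whose gradient is clipping to norm $\tau$. Put $V_t=\gamma^{-1}\sum_j\psi(\tilde{\mathbf W}_{t,j})$. Then $0\le\mathbb EV_t\le C\tau/(\gamma\epsilon)\le CK/\epsilon^2$. Since $\gamma=o(\tau)$, a column with $\|\mathbf W_{t,j}\|_2\le\tau/2$ stays in the quadratic region of $\psi$ during step $t$. Hence

$$V_{t+1}-V_t=-\langle\boldsymbol g_t,\tilde{\mathbf R}_t\rangle+\frac\gamma2\|\boldsymbol g_t\|_F^2+O\big(\gamma\,\#\{j:\|\mathbf W_{t,j}\|_2>\tau/2\}\big).$$

The last term has expectation $O(\gamma/(\epsilon\tau))=O(1/K)$.

The conditional mean of $\boldsymbol g_t$ is $\bar{\boldsymbol g}_t=\hat{\mathbb E}\,\boldsymbol f_{t,i}(\boldsymbol x_i+\boldsymbol\delta_{t,i})^\top+\lambda\mathbf W_t$. Its first term has Frobenius norm at most $C\epsilon\sqrt d$, and $\mathbb E\|\mathbf W_t\|_F^2\le C/\epsilon=o(d)$. By independence within the batch,

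$$\frac\gamma2\mathbb E\|\boldsymbol g_t\|_F^2=\frac h{2d}\,\mathbb E\hat{\mathbb E}\big[\|\boldsymbol x_i\|_2^2\|\boldsymbol f_{t,i}\|_2^2\big]+o(1).$$

Since $\|\tilde{\mathbf R}_t-\mathbf R_t\|_F\le C/\sqrt d$, the same bounds give

$$\mathbb E\langle\boldsymbol g_t,\tilde{\mathbf R}_t\rangle=\mathbb E\hat{\mathbb E}\langle\boldsymbol f_{t,i},\mathbf R_t\boldsymbol\delta_{t,i}\rangle+O(K\omega+\tau/\epsilon)+o(1),$$

where $\tau/\epsilon\le Kh\omega^2\to0$. First-order optimality of the attack gives $\delta_{t,i,j}=\epsilon\operatorname{sign}\langle\boldsymbol f_{t,i},\mathbf W_{t,j}\rangle$ whenever this inner product is nonzero. Therefore $\langle\boldsymbol f_{t,i},\mathbf R_t\boldsymbol\delta_{t,i}\rangle=\max_{\boldsymbol c\in\mathcal Z_t}\langle\boldsymbol f_{t,i},\boldsymbol c\rangle$. Summing over $I$ and dividing by $|I|$ proves (3). $\square$

## B Proofs of the Results in Section 4

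Throughout this appendix, estimates hold with probability tending to one, and $o(1)$ terms are uniform in time.

### B.1 Proof of Lemma 4.2

We first show that

$$\mathcal L_m(v,A)=\max_{0\le q\le1}\Big\{\mathbb E[qD]-\frac A\kappa\|q\|\Big\}. \tag{8}$$

The inequality $\ge$ follows from $(D-a)_+\ge q(D-a)$ and Cauchy–Schwarz. Equality is attained in each of three cases.

- If $\|D_+\|\le A/\kappa$, take $a=D_+$ and $q=0$.
- If $A=0$, take $a=0$ and $q=\mathbf 1\{D>0\}$.
- Otherwise, there is a unique $\beta>0$ for which $a=\min(\beta,D_+)$ has norm $A/\kappa$. With $q=a/\beta$, both sides equal $\mathbb E(D-\beta)_+>0$.

Thus $\mathcal L$ is convex and Lipschitz in $(m,v,A)$. Taking $q=1$ gives

$$\mathcal L_m(v,A)\ge m-v\mathbb Ez+(1-1/\kappa)A, \tag{9}$$

so the minimum over $A$ is attained. We have $G_m(0)=m$ and $G_m(v)<m$ for small $v>0$, so $v_m^*>0$.

In the third case with $v>0$, the implicit function theorem shows that $\beta$, and hence $\mathcal L_m$, is continuously differentiable. The affine minorant in (8) is then tangent, so

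$$\partial_v\mathcal L_m=-\mathbb E[qz],\qquad \partial_A\mathcal L_m=\mathbb Eq-\|q\|/\kappa. \tag{10}$$

Let $\pi=\mathbb P(vz<m)$. The choices $q=\mathbf 1\{vz<m\}$ and $a=Aq/(\kappa\sqrt\pi)$ show that the right derivative at $A=0$ is $\pi-\sqrt\pi/\kappa$. For $v\ge0$, it follows that

$$A=0\text{ is a minimizer}\iff\pi\ge\kappa^{-2}\iff z_\kappa v\le m. \tag{11}$$

For $v=0$, uniqueness follows from (9). Suppose that $v>0$, that $L_m(v)>0$, and that the minimizer is not unique. By convexity there are two minimizers $0<A<A'$, with profiles $a,a'$. The maximizer $q$ at $A$ satisfies $\|q\|=\kappa\mathbb Eq$ by (10), so it is also a maximizer at $A'$. Equality in Cauchy–Schwarz gives $a'=(A'/A)a$.

On the support of $z$, both profiles are continuous and piecewise linear with slopes in $\{0,-v\}$. Hence $a$ is constant. Since $\mathbb P(D>\beta)>0$, this forces $q=1$, contradicting $\|q\|=\kappa\mathbb Eq$. Continuity of $A_m$ and $\beta_m$ follows from uniqueness and (9). $\square$

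### B.2 The Cost of Memorization

Let $\Xi$ be the $n\times d$ matrix with rows $\boldsymbol\xi_i$. The standard bound for sub-Gaussian matrices gives $\|\Xi\|_{\rm op}\le C\sqrt d$. We use two further classical results.

- **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). A convex 1-Lipschitz function of independent signs exceeds its mean by $r$ with probability at most $e^{-r^2/8}$.
- **Kolmogorov's lower bound** (Ledoux & Talagrand, 1991, Lemma 8.1). Let $X$ be a sum of independent signs with coefficient vector $\boldsymbol q$, where $\|\boldsymbol q\|_2=1$. If $r\to\infty$ and $r\|\boldsymbol q\|_\infty\to0$, then $\mathbb P(X>r)\ge e^{-(1+o(1))r^2/2}$.

The scale $\sqrt{\ln(d/n)}$ in the next lemma is familiar from the geometry of random polytopes (Litvak et al., 2005).

**Lemma B.1.**

1. *For each fixed $\delta>0$ and all $\boldsymbol u$, we have $\|\Xi\boldsymbol u\|_n\le(1+\delta)\epsilon\|\boldsymbol u\|_1/\kappa+C_\delta\|\boldsymbol u\|_2$.*
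2. *Uniformly over $m\ge1$ and $|v|,\|\boldsymbol u\|_2\le C$, with $A=\epsilon\|\boldsymbol u\|_1$,*
$$\hat{\mathbb E}(m+A-vz-\Xi\boldsymbol u)_+\ge\mathcal L_m(v,A)-o(1)(m+A).$$
3. *For each fixed bounded function $a$, there is $\boldsymbol u'$ with $\epsilon\|\boldsymbol u'\|_1=\kappa\|a\|$, $\|\boldsymbol u'\|_2=o(1)$ and $\|\Xi\boldsymbol u'-a(z)\|_n=o(1)$.*

**Proof.** Let $\vartheta=\sqrt{2\ln(d/n)}=\epsilon\sqrt n/\kappa$. For a unit vector $\boldsymbol q\in\mathbb R^n$, let $\Gamma(\boldsymbol q)$ be the Euclidean distance from $\Xi^\top\boldsymbol q$ to $[-\vartheta,\vartheta]^d$. Then

$$\langle\boldsymbol q,\Xi\boldsymbol u\rangle\le\vartheta\|\boldsymbol u\|_1+\Gamma(\boldsymbol q)\|\boldsymbol u\|_2. \tag{12}$$

Hoeffding's inequality gives

$$\mathbb E\Gamma(\boldsymbol q)^2\le d\int_0^\infty4re^{-(\vartheta+r)^2/2}\,dr\le4n/\vartheta^2=o(n).$$

The function $\Gamma(\boldsymbol q)$ is convex and 1-Lipschitz in $\Xi$. It is therefore at most $C_\delta\sqrt n$ simultaneously on a $\delta$-net of the sphere with at most $(3/\delta)^n$ points. Part 1 follows from (12), after adjusting $\delta$.

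For a fixed function $q\in[0,1]$, the vector $(q(z_i))_i$ is independent of $\Xi$. Markov's inequality and (12) give $\hat{\mathbb E}[q\,\Xi\boldsymbol u]\le\|q\|_nA/\kappa+o(1)$. Together with the law of large numbers, this bounds the left side of part 2 below by $\mathbb E[qD]-A\|q\|/\kappa-o(1)(m+A)$. The objective in (8) depends on $q$ only through the bounded triple $(\mathbb Eq,\mathbb E[qz],\|q\|)$. Taking increasingly fine finite nets of these triples proves part 2.

For part 3, assume $\|a\|>0$ and normalize $(a(z_i))_i$ to a unit vector $\boldsymbol q$. Conditionally on the $z_i$, the coordinates of $\Xi^\top\boldsymbol q$ are independent. By Kolmogorov's bound, each exceeds $(1-\delta)\vartheta$ with probability at least $(n/d)^{1-\delta}$. Hence the $n$ largest coordinates all exceed $(1-o(1))\vartheta$. Put weight $\kappa\|a\|/(\epsilon n)$ on each of them. Then $\|\boldsymbol u'\|_2^2=O(1/(\epsilon^2n))=o(1)$ and $\langle\boldsymbol q,\Xi\boldsymbol u'\rangle/\sqrt n\ge\|a\|-o(1)$. Part 1 gives $\|\Xi\boldsymbol u'\|_n\le\|a\|+o(1)$. Expanding the squared distance completes the proof. $\square$

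### B.3 A Priori Estimates

Define

$$N_t=\epsilon\|\boldsymbol w_t\|_1,\qquad M_{t,i}=v_tz_i+\langle\boldsymbol\xi_i,\boldsymbol w_t\rangle-\epsilon|v_t|-N_t,\qquad \hat L_t=\hat{\mathbb E}(1+\rho-M_t)_+ .$$

The optimal weight perturbation is $\boldsymbol\zeta=-\rho\,y(\boldsymbol x+\boldsymbol\delta)/(\sqrt d\,\|\boldsymbol x+\boldsymbol\delta\|_2)$. Its coordinates are $O(1/d)$, and the perturbed margin is $M_{t,i}-\rho+O(\epsilon)$. The loss gradient of example $i$ is therefore

$$-p_{t,i}\big((z_i,\boldsymbol\xi_i)-\epsilon\boldsymbol\varsigma_{t,i}\big).$$

Here $p_{t,i}\in\{0,1\}$ indicates that the perturbed margin is below 1. The vector $\boldsymbol\varsigma_{t,i}\in[-1,1]^{d+1}$ agrees with $\operatorname{sign}\boldsymbol\theta_t$ in every coordinate with $|\theta_{t,j}|>C/d$. In particular,

$$\hat L_t=\hat{\mathbb E}[p_t(1+\rho-M_t)]+O(\epsilon). \tag{13}$$

Write $\bar p_t=\hat{\mathbb E}p_t$, and let $\bar{\boldsymbol g}_t$ be the conditional mean of $\boldsymbol g_t$.

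The formula for the gradient gives $\langle\boldsymbol g_t,\boldsymbol\theta_t\rangle\ge\lambda\|\boldsymbol\theta_t\|_2^2-C$ and $\langle\bar{\boldsymbol g}_t,\boldsymbol\theta_t\rangle\ge\hat L_t-C$. By Appendix A.1,

$$\|\tilde{\boldsymbol\theta}_{t+1}\|_2^2\le\|\tilde{\boldsymbol\theta}_t\|_2^2-2\gamma\langle\boldsymbol g_t,\boldsymbol\theta_t\rangle+C\gamma. \tag{14}$$

Consequently $\|\boldsymbol\theta_t\|_2\le C$ and $\|\bar{\boldsymbol g}_t\|_2\le C\epsilon\sqrt d$ for all $t$.

Freedman's inequality (1975) states that a martingale with increments bounded by $b$ and total conditional variance at most $V$ ever deviates by $r$ with probability at most $2\exp(-r^2/(2V+2br))$. We always apply it with $b\le C\epsilon$, $V\le C\epsilon^2$ and $r=\sqrt\epsilon$. The failure probability is then at most $\exp(-n^{1/4-o(1)})$. This permits a union bound over all starting times and polynomially many other choices.

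If $\boldsymbol e_t$ is determined by the data and the past, and $\|\boldsymbol e_t\|_2\le C$, then $\gamma\langle\boldsymbol g_t-\bar{\boldsymbol g}_t,\boldsymbol e_t\rangle$ is $O(d^{-1/2})$ and has conditional variance $O(\gamma^2\epsilon^2d)$. Hence, for all windows $I$,

$$\sum_{t\in I}\gamma\langle\boldsymbol g_t-\bar{\boldsymbol g}_t,\boldsymbol e_t\rangle=o(1). \tag{15}$$

Lemma B.1(2) and (9) give the first bound below. Summing (14) and applying (15) with $\boldsymbol e_t=\boldsymbol\theta_t$ then gives the second:

$$\hat L_t\ge cN_t-C,\qquad \sum_{t\in I}\gamma N_t\le C. \tag{16}$$

We call a sequence $e_t$ *negligible* if $\sum_{t\in I}\gamma|e_t|=o(1)$ uniformly over windows. By (16), every sequence of size $o(1)(1+N_t)$ is negligible.

### B.4 Fluctuations around the Kinks

Let $\nu_t$ be the empirical law of $\epsilon d|w_{t,j}|/h$. Define the clock

$$\sigma(t,t')=\epsilon^2B\sum_{t\le r<t'}\bar p_r .$$

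Let $P_\sigma$ be the semigroup of Brownian motion with drift $-1$, reflected at zero. It is strongly continuous on $C[0,\infty]$. Its generator is $\mathcal H\varphi=\varphi''/2-\varphi'$, defined on those $C^2$ functions with $\varphi'(0)=0$ and $\varphi,\mathcal H\varphi\in C[0,\infty]$ (Ethier & Kurtz, 1986, Section 8.1).

If $X$ is the unreflected process started at zero, then the reflected process started at $y$ is

$$\max\Big\{y+X_\sigma,\ X_\sigma-\min_{r\le\sigma}X_r\Big\}. \tag{17}$$

The second entry has the law of $\max_{r\le\sigma}X_r$, which increases to an exponential variable with mean $1/2$. Thus $P_\sigma$ preserves monotone functions, and the process converges in law to this exponential variable, uniformly over bounded starting points.

**Lemma B.2.** *Fix $S>0$ and a compact set $\mathcal K\subset C[0,\infty]$. Uniformly over $\varphi\in\mathcal K$ and times $t\le t'\le t+S/\epsilon^2$ in one phase,*

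$$\nu_{t'}(\varphi)=\nu_t(P_{\sigma(t,t')}\varphi)+o(1).$$

**Proof.** Put $Y_{t,j}=\epsilon d\,\tilde w_{t,j}/h$. It differs from $\epsilon d\,w_{t,j}/h$ by $O(\epsilon)$, so we may work with the empirical law $\tilde\nu_t$ of $|Y_{t,j}|$. By (7),

$$Y_{t+1,j}-Y_{t,j}=\sum_{i\in\text{batch}}p_{t,i}(\epsilon\xi_{ij}-\epsilon^2\varsigma_{t,i,j})-\epsilon B\lambda w_{t,j}.$$

Let $\varphi$ be even and $C^2$, with $\varphi',\varphi''$ bounded and $\varphi''$ uniformly continuous. We expand $\varphi$ to second order, average over $j$, and take the conditional expectation. The operator norm bound gives $d^{-1}\sum_j(\hat{\mathbb E}p_{t,i}\xi_{ij})^2\le C/n$. The terms are as follows.

- The first-order data term is $O(\epsilon/\sqrt n)=o(\epsilon^2)$, since $\epsilon^2n\to\infty$.
- Weight decay contributes $O(\epsilon/\sqrt d)=o(\epsilon^2)$.
- We have $\varsigma_{t,i,j}=\operatorname{sign}Y_{t,j}$ unless $|Y_{t,j}|\le C\epsilon$, in which case $\varphi'(Y_{t,j})=O(\epsilon)$. The attack therefore contributes $-\epsilon^2B\bar p_t\tilde\nu_t(\varphi')+O(\epsilon^3)$.
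- Since $(p_{t,i}\xi_{ij})^2=p_{t,i}$, the second-order term is $\epsilon^2B\bar p_t\tilde\nu_t(\varphi'')/2+o(\epsilon^2)$. Products of distinct batch entries contribute only $O(\epsilon^2/n)$.

Consequently,

$$\mathbb E[\tilde\nu_{t+1}(\varphi)-\tilde\nu_t(\varphi)\mid\text{past}]=\epsilon^2B\bar p_t\,\tilde\nu_t(\mathcal H\varphi)+o(\epsilon^2). \tag{18}$$

The centered increment is $O(\epsilon)$. By the operator norm bound, its conditional variance is $O(\epsilon^2/n+\epsilon^4)=O(\epsilon^4)$. Freedman's inequality thus applies over $S/\epsilon^2$ steps.

By density and compactness, it suffices to prove the lemma for one $\varphi$ in the domain of $\mathcal H$. On that domain,

$$\varphi'(y)=-2\int_y^\infty e^{-2(x-y)}\mathcal H\varphi(x)\,dx .$$

So $\varphi'$ and $\varphi''$ belong to $C[0,\infty]$ and are controlled by the graph norm. The family $\{P_\sigma\varphi:\sigma\le BS\}$ is compact in that norm, and (18) holds uniformly over its even extensions.

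Fix $t$ and a target value $\sigma\le BS$. At step $r$, apply (18) to $P_{\sigma-\sigma(t,r+1)}\varphi$, stopping before the index becomes negative. This function is determined before the batch at step $r$ is drawn. The change of test function cancels the drift in (18) up to $o(\epsilon^2)$. Hence $\tilde\nu_r(P_{\sigma-\sigma(t,r)}\varphi)$ changes by $o(1)$ in total. The clock takes values in $(\epsilon^2B/n)\mathbb Z$, so a union bound over its polynomially many possible values finishes the proof. $\square$

### B.5 Proof of Theorem 4.4

**Step 1: Separating noise from memory.** For $K\ge1$, let $\tau=Kh/(\epsilon d)$ and $\varphi_K(y)=\min(y,K)$. Let $\boldsymbol r_t$ be $\boldsymbol w_t$ clipped coordinatewise to $[-\tau,\tau]$. Define

$$\boldsymbol u_t=\boldsymbol w_t-\boldsymbol r_t,\qquad A_t=\epsilon\|\boldsymbol u_t\|_1,\qquad \Delta_t=\epsilon\|\boldsymbol r_t\|_1=h\nu_t(\varphi_K),$$

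so that $N_t=A_t+\Delta_t$. By (17), there is $S=S(K)\ge K$ such that

$$\frac12-\frac1K\le P_\sigma\varphi_K(y)\le\frac12+\frac{1+y}K\qquad(y\ge0,\ \sigma\ge\sqrt S). \tag{19}$$

Indeed, this follows from uniform convergence for $y\le K^2$. For larger $y$, use monotonicity and $\varphi_K\le K$.

Let $K\to\infty$ so slowly that $K=o(\epsilon\sqrt n)$, $KS=o(\epsilon^2d)$, and Lemma B.2 remains valid for $S(K)$ and $\{P_\sigma\varphi_K:\sigma\le BS\}$. Put $J=\lfloor S/\epsilon^2\rfloor$. We have $\|\boldsymbol r_t\|_2\le\tau\sqrt d=o(1)$ and $\|\Xi\boldsymbol r_t\|_n\le CK/(\epsilon\sqrt n)=o(1)$. Therefore

$$\|M_t-(v_tz+\Xi\boldsymbol u_t-A_t-\Delta_t)\|_n=o(1). \tag{20}$$

Lemma B.1(2) now gives

$$\hat L_t\ge\mathcal L_{1+\rho+\Delta_t}(v_t,A_t)-o(1)(1+N_t). \tag{21}$$

**Step 2: The noise costs exactly $h/2$.** We proceed by induction over phases. Assume that $|v_t-v(s_t)|+\|\boldsymbol w_t\|_2=o(1)$ at the start of the phase. Fix a small $c_1>0$, and work until the first time that $|v_t-v(s_t)|>c_1$.

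Suppose that $\Delta_t\ge h/2-c_1$. Assumption 4.3 and (21) give $\hat L_t\ge c-o(1)(1+N_t)$. Combined with (16), this gives $\hat L_t\ge c(1+N_t)$. On the other hand, (13), Cauchy–Schwarz and Lemma B.1(1) give $\hat L_t\le C\sqrt{\bar p_t}(1+N_t)+O(\epsilon)$. Thus, for a constant $c_2>0$,

$$\Delta_t\ge h/2-c_1\quad\Longrightarrow\quad\bar p_t\ge c_2. \tag{22}$$

Conversely, suppose that $\bar p_r\ge c_2$ during the preceding $J$ steps of the phase. Then $\sigma(t-J,t)\ge\sqrt S$, and Lemma B.2 and (19) give

$$h/2-o(1)\le\Delta_t\le h/2+o(1)(1+N_{t-J}). \tag{23}$$

These two implications sustain each other once the first $J$ steps are handled.

In the first phase, $v_t=o(1)$ during those steps. By (9) and (21), the proof of (22) then applies without any condition on $\Delta_t$.

Consider a later phase starting at $t_0$, and let $\nu^{\rm old}$ denote the empirical law normalized with the previous value of $h$. Since $h$ has not increased, $\nu_{t_0}$ stochastically dominates $\nu^{\rm old}_{t_0}$. For $t_0\le t\le t_0+J$, two applications of Lemma B.2 give

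$$\nu_t(\varphi_K)\ge\nu_{t_0}^{\rm old}(P_{\sigma(t_0,t)}\varphi_K)-o(1)\ge\nu_{t_0-J}^{\rm old}(P_{\sigma(t_0-J,t)}\varphi_K)-o(1)\ge\tfrac12-o(1).$$

The last inequality uses (19) and the lower bound on $\bar p$ in the previous phase.

By induction on $t$, we conclude that $\bar p_t\ge c_2$ throughout, and that (23) holds after the first $J$ steps. Since $\Delta_t\le Kh$ and $\gamma JK=o(1)$, the sequence $\Delta_t-h/2$ is negligible. Define $E_t=\hat L_t-L_m(v_t)$. Then (21) gives

$$E_t\ge\big[\mathcal L_m(v_t,A_t)-L_m(v_t)\big]-\text{negligible}, \tag{24}$$

and the bracket is nonnegative.

**Step 3: A descent inequality.** Fix $v'\in\mathbb R$. Let $(A',a')$ attain $L_m(v')$, with $a'$ as in Appendix B.1, and take the corresponding $\boldsymbol u'$ from Lemma B.1(3). Define

$$\Phi_t(v')=\tfrac12(v_t-v')^2+\tfrac12\|\boldsymbol u_t\|_2^2 .$$

Up to $o(1)$, this equals $\tfrac12(\tilde v_t-v')^2+\tfrac12\|\tilde{\boldsymbol u}_t\|_2^2-\langle\boldsymbol u',\tilde{\boldsymbol w}_t\rangle$. The latter function of $\tilde{\boldsymbol\theta}_t$ has the 1-Lipschitz gradient $\tilde{\boldsymbol e}_t$, where $\boldsymbol e_t=(v_t-v',\boldsymbol u_t-\boldsymbol u')$. It is affine in each noise coordinate on $[-\tau,\tau]$. Its one-step increase is therefore at most

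$$-\gamma\langle\boldsymbol g_t,\tilde{\boldsymbol e}_t\rangle+C\gamma^2\big(1+\#\{j:|w_{t,j}|>\tau/2\}\big)\le-\gamma\langle\boldsymbol g_t,\tilde{\boldsymbol e}_t\rangle+C\gamma(\gamma+N_t/K).$$

When summing over a window, (15) lets us replace $\boldsymbol g_t$ by $\bar{\boldsymbol g}_t$. Also $\langle\bar{\boldsymbol g}_t,\tilde{\boldsymbol e}_t-\boldsymbol e_t\rangle=O(\epsilon)$.

The attack signs agree with the signs of $\boldsymbol u_t$ on its support. Moreover, $\epsilon\|\boldsymbol u'\|_1\le A'$ and $\langle\boldsymbol w_t,\boldsymbol u_t\rangle\ge\|\boldsymbol u_t\|_2^2$. Hence

$$-\langle\bar{\boldsymbol g}_t,\boldsymbol e_t\rangle\le\hat{\mathbb E}[p_t(v_tz+\Xi\boldsymbol u_t-A_t)]-\hat{\mathbb E}[p_t(v'z+a'-A')]-\lambda v_t(v_t-v')-\lambda\|\boldsymbol u_t\|_2^2+o(1).$$

By (13) and (20), the first term is $\bar p_t(1+\rho+\Delta_t)-\hat L_t+o(1)$. The second term, with its sign, is at most

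$$\hat{\mathbb E}(m+A'-v'z-a')_+-\bar p_tm=L_m(v')-\bar p_tm+o(1).$$

The multiples of $\bar p_t$ add up to $\bar p_t(\Delta_t-h/2)$, which is negligible by Step 2. For every window $[t,t')$, we obtain

$$\Phi_{t'}(v')-\Phi_t(v')\le-\gamma\sum_{t\le r<t'}\big[E_r+G_m(v_r)-G_m(v')+\lambda\Phi_r(v')\big]+o(1). \tag{25}$$

Both sides are Lipschitz in $v'$, so a finite net makes (25) uniform over bounded $v'$.

**Step 4: Tracking the limit.** Write $\Phi_t=\Phi_t(v(s_t))$. Divide a window into $O(1/\delta)$ pieces of $s$-length at most $\delta$. On each piece, apply (25) with $v'$ equal to the initial value of $v(s)$, and then move $v'$ to the final value.

Both $v_t$ and $v(s)$ are Lipschitz on the $s$ time scale. The move therefore costs $-\int(v_r-v(s))\dot v(s)\,ds+O(\delta^2)$, where $r$ is any step of the piece. Since $-\dot v(s)\in\partial G_m(v(s))$,

$$-(v_r-v(s))\dot v(s)\le G_m(v_r)-G_m(v(s)).$$

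This cancels the $G_m$ terms in (25), up to $O(\delta^2)$ per piece. Summing, and letting first $n\to\infty$ and then $\delta\to0$, gives

$$\Phi_{t'}-\Phi_t+\gamma\sum_{t\le r<t'}(E_r+\lambda\Phi_r)\le o(1). \tag{26}$$

By (24) and (26), $\Phi_{t'}\le\Phi_r+o(1)$ whenever $r\le t'$ lie in a window. Substituting this into (26) over a full window gives $(1+\lambda)\Phi_{t'}\le\Phi_t+o(1)$. Since $\Phi=o(1)$ initially, it remains $o(1)$, however many windows the phase contains. The stopping condition in Step 2 is therefore never met. This proves the first assertion of the theorem and closes the induction over phases.

**Step 5: The errors.** By (24) and (26), both $E_t$ and $\mathcal L_m(v_t,A_t)-L_m(v_t)$ are negligible. Markov's inequality, Lemma 4.2 and (9) show that, at typical times,

$$\Delta_t=h/2+o(1),\qquad A_t=A+o(1),\qquad \hat L_t=L_m(v)+o(1). \tag{27}$$

For a fresh example, $\langle\boldsymbol\xi,\boldsymbol w_t\rangle$ has mean zero and variance $o(1)$. For each $\delta>0$, $v(s)$ is bounded away from zero on $s\ge\delta$. Since $F$ is continuous, both test error formulas follow.

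For the training error, let $q$ be the maximizer in (8) at $(v,A)$. Assumption 4.3 bounds $\|q\|$ below. The functions of $z$ used here have uniformly bounded variation, so their empirical means converge uniformly by the Glivenko–Cantelli theorem. From $\hat L_t\ge\hat{\mathbb E}[q(D-\Xi\boldsymbol u_t)]-o(1)$ and (27), we get

$$\hat{\mathbb E}[q\,\Xi\boldsymbol u_t]\ge A\|q\|/\kappa-o(1).$$

Lemma B.1(1) gives $\|\Xi\boldsymbol u_t\|_n\le A/\kappa+o(1)$. Since $Aq/(\kappa\|q\|)=\min(\beta,D_+)$, expanding the square yields

$$\|\Xi\boldsymbol u_t-\min(\beta,D_+)\|_n=o(1). \tag{28}$$

By (20), the limiting robust training margin is $vz+\min(\beta,D_+)-A-h/2$. It is at least $1+\rho$ when $D\le\beta$, and it is nonpositive exactly when $vz\le h/2+A-\beta$. This proves (5).

Finally, by (16), $N_{t-J}\le C'$ outside a fraction $O(1/C')$ of each full window. Lemma B.2, the lower bound on $\bar p_t$, and (17) then give the exponential law. Here we let $K$ grow slowly enough to include a countable dense set of test functions. $\square$

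### B.6 Proof of Theorem 4.6

On $x>0$, the function $x\Psi(x)$ is continuous, strictly increasing where it is positive, and unbounded. So $x\Psi(x)=\lambda m$ has a unique positive solution. By differentiation, $v^\circ=m/x$ minimizes $\mathcal L_m(v,0)+\lambda v^2/2$. Moreover,

$$x\ge z_\kappa\iff\lambda m\ge\Lambda\iff h\ge h_c .$$

Suppose that $x\ge z_\kappa$. Taking $q=\mathbf 1\{z<x\}$ in (8) gives

$$\mathcal L_m(v,A)+\lambda v^2/2\ge mF(x)-v\Psi(x)+\lambda v^2/2 .$$

The right side is minimized at $v^\circ$, and equality holds at $(v^\circ,0)$. Thus $v_m^*=v^\circ$, and $z_\kappa v(s)\le m$ for all $s$. By (11), $L_m(v(s))=\mathbb E(m-v(s)z)_+\ge mF(0)$ and $A=\beta=0$. Theorem 4.4 proves part 1.

Suppose that $x<z_\kappa$. If $A=0$ were optimal at $v_m^*$, then $v_m^*=v^\circ$, contradicting (11). Hence $z_\kappa v_m^*>m$.

It remains to show that the gap in (5) is positive at any $v>0$ with $z_\kappa v>m$ and $L_m(v)>0$. There $A,\beta>0$, and $\|q\|=\kappa\mathbb Eq$ by (10). So $q$ is not identically 1, and $(m+A-\beta)/v$ lies below the right endpoint of the support. The interval between the two arguments of $F$ in (5) thus starts below that endpoint and ends above zero. It has positive length, so it has positive probability. $\square$

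### B.7 Proof of Theorem 4.8

**Plateau.** With probability tending to one, $t_1$ is a typical time for the run without decay, and $v(s_{t_1})\to v^{(1)}$. Theorems 4.4 and 4.6 prove part 1. Together with (28), they also give $\|\Xi\boldsymbol w_{t_1}\|_n=o(1)$. In the normalization of the second phase, $\nu_{t_1}$ converges, along with its first moment, to the exponential law $\nu^0$ with mean $h_1/(2h_2)$.

**Drop.** Fix $S$, and let $t=t_1+\lfloor S/\epsilon^2\rfloor$ and $\sigma=\sigma(t_1,t)$. Step 2 of Appendix B.5 gives $\sigma\ge cS$.

Let $\chi(y)=\sqrt{1+y^2}$. Both $\mathcal H\chi$ and $\chi(y)-y$ belong to $C[0,\infty]$. Summing (18), and applying Lemma B.2 and Dynkin's formula, gives

$$\nu_t(\chi)=\nu^0(\chi)+\int_0^\sigma\nu^0(P_r\mathcal H\chi)\,dr+o(1)=\nu^0(P_\sigma\chi)+o(1).$$

Applying Lemma B.2 to $\chi(y)-y$ and subtracting, we find that $N_t/h_2$ is within $o(1)$ of the mean of the reflected process at time $\sigma$, started from $\nu^0$. By (17), this mean tends to $1/2$ as $S\to\infty$.

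The clean margins barely move during these steps. Separating the drift and martingale parts of (7), and using $\|\bar{\boldsymbol g}_r\|_2\le C\epsilon\sqrt d$, gives

$$\mathbb E\big[\|\boldsymbol\theta_t-\boldsymbol\theta_{t_1}\|_2^2\mid\text{data}\big]\le C_S/(\epsilon^2d).$$

Since $\|\Xi\|_{\rm op}^2\le Cd$ and $\epsilon^2n\to\infty$, it follows that $\|\Xi\boldsymbol w_t\|_n=o(1)$.

Now let $S=S_n\to\infty$ slowly, with $S_n=o(\ln n)$. Then $k_n=\lfloor S_n/\epsilon^2\rfloor=o(n)$. At step $t_1+k_n$, the training and test robust margins both equal $v^{(1)}z-h_2/2$, up to $o(1)$ in mean square. Since $0<h_2/(2v^{(1)})<z_\kappa$, as shown next, the drop is strict.

**Rise.** By Appendix B.6, $\lambda v^{(1)}\ge\Psi(z_\kappa)$ and $z_\kappa v^{(2)}>m_2$. Since $\lambda m_2<z_\kappa\Psi(z_\kappa)$, we also have $z_\kappa v^{(1)}>m_2$. Hence $z_\kappa v>m_2$ on the whole segment between $v^{(1)}$ and $v^{(2)}$. The second-phase trajectory lies within $o(1)$ of the compact part of this segment on which $L_{m_2}\ge c$. On that part, $A>0$ and the gap is positive. We claim that

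$$\frac{h_2/2+A}{v}>\frac{h_2}{2v^{(1)}}. \tag{29}$$

This is immediate when $v\le v^{(1)}$. When $v>v^{(1)}$, Cauchy–Schwarz gives $\mathbb P(D>0)\ge(\mathbb Eq)^2/\|q\|^2=\kappa^{-2}$. Therefore $(m_2+A)/v\ge z_\kappa>m_2/v^{(1)}$. Subtracting $1/v<1/v^{(1)}$ proves (29). The right side of (29) lies in $(0,z_\kappa)$, where $F$ is strictly increasing, so the test error is strictly larger than at step $t_1+k_n$.

The regularized training loss at step $t_1+k_n$ converges to $\mathcal L_{m_2}(v^{(1)},0)+\lambda(v^{(1)})^2/2$. By (11), this is strictly larger than $G_{m_2}(v^{(1)})$. At typical later times, (27) shows that the loss is $G_{m_2}(v(s_t))+o(1)\le G_{m_2}(v^{(1)})+o(1)$. Compactness gives a uniform constant $c$ in all three comparisons. The claim about clean error follows from the first assertion of Theorem 4.4. $\square$

## C Proofs of the Results in Section 5

### C.1 Proof of Corollary 5.1

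Choose a density with support $[-1,1]$ such that $\mathbb Ez^2\ge\mathbb Ez>0$ and $\operatorname{Var}z/\mathbb Ez^2<\delta$. One is obtained by smoothing a law with a small positive mass at $-1$ and the rest at $1$. Set

$$x_*=\frac{\mathbb Ez^2}{\mathbb Ez}\ge1,\qquad \kappa^2=\frac{\mathbb Ez^2}{\operatorname{Var}z},\qquad q^\circ=\frac{x_*-z}{x_*+1}\in[0,1].$$

Direct calculation gives $\mathbb E[q^\circ z]=0$, $\|q^\circ\|=\kappa\mathbb Eq^\circ$ and $\|x_*-z\|=x_*/\kappa$. By (8), $L_m\ge m\mathbb Eq^\circ$, so Assumption 4.3 holds. Every nonzero $q$ with $\|q\|=\kappa\mathbb Eq$ satisfies

$$\frac{\mathbb E[qq^\circ]}{\|q\|\|q^\circ\|}=1-\frac{\mathbb E[qz]}{x_*\mathbb Eq}. \tag{30}$$

The function $\mathbf 1\{z<z_\kappa\}$ has this property and is not proportional to $q^\circ$. Hence $\Psi(z_\kappa)>0$ and $\Lambda>0$.

Fix $h_2=1$, take $\lambda$ small, and set $h_1=h_c$. Then $m_1/v^{(1)}=z_\kappa$. The limiting errors in parts 1 and 2, and $F(0)$, are thus at most $F(z_\kappa)=\kappa^{-2}<\delta$.

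Let $A,\beta,q$ correspond to $v^{(2)}$, and let $\lambda\to0$. By (10), $\|q\|=\kappa\mathbb Eq$ and $\mathbb E[qz]=\lambda v^{(2)}$. Since $G_{m_2}(v^{(2)})\le G_{m_2}(0)=m_2$, we have $\lambda v^{(2)}\le\sqrt{2\lambda m_2}\to0$. Also,

$$m_2\mathbb Eq^\circ\le L_{m_2}(v^{(2)})=m_2\mathbb Eq-v^{(2)}\mathbb E[qz]\le m_2\mathbb Eq .$$

By (30), $q/\|q\|\to q^\circ/\|q^\circ\|$ in mean square. The limit has no atoms, so $\mathbb P(q=0)$ and $\mathbb P(q=1)$ both tend to zero.

The limiting training error is at most $\mathbb P(D\ge\beta)=\mathbb P(q=1)$, which tends to zero. Since $D-\beta$ has slope $-v^{(2)}$ and is negative somewhere on $[-1,1]$,

$$m_2\mathbb Eq^\circ\le\mathbb E(D-\beta)_+\le2v^{(2)}\mathbb P(q=1).$$

Hence $v^{(2)}\to\infty$. The limiting test error is $F((m_2+A)/v^{(2)}-1/v^{(2)})$. By uniform continuity of $F$, it differs by a vanishing amount from $\mathbb P(q>0)$, which tends to 1.

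Fix a sufficiently small $\lambda$, and then $s_0$ large enough that $v(s)$ is close to $v^{(2)}$ for $s\ge s_{t_1}+s_0$. Theorem 4.4 completes the proof. $\square$

### C.2 Proof of Corollary 5.2

In part 1, $m$ does not change at the decay. The limiting trajectory is therefore that of Theorem 4.6(1), with $A=\beta=0$ and $v(s_t)=v^{(1)}+o(1)$ in the second phase. The claim follows from (5).

In part 2, every phase has $\lambda m\ge\Lambda$, because $\Psi(x)\le\mathbb Ez$ for $x>0$. By Appendix B.6, every equilibrium satisfies $v_m^*\le\mathbb Ez/\lambda$. Hence $v(s)\le\mathbb Ez/\lambda$ and $z_\kappa v(s)\le m$ at all times. By (11), $L_m(v(s))\ge mF(0)$ and $A=\beta=0$. Theorem 4.4 applies, and the two errors in (5) have the same limit. $\square$
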